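# Individual Sequence Prediction with Polylogarithmic Excess Mistakes and Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Shallow Perceptron of Dekel, Shalev-Shwartz and Singer predicts a binary sequence with $M\le L^\star+O(1+\sqrt{L^\star})$ mistakes, where $L^\star$ is the hinge-loss of any competing sequence of context trees of bounded norm and total shift. At the standard decay rate it stores $O(M)$ nodes. At this rate we give a deterministic predictor for which both the excess $M-L^\star$ and the number of bits of memory are polylogarithmic in $M$. Neither quantity can be sublogarithmic. If no bound on the competitor's norm is known, the excess remains polylogarithmic with $O(M^\varepsilon)$ bits. For every decay rate we also determine the optimal power of $M$ in the excess, which is always below one half.**

***Index Terms*— context trees, discrepancy, online learning, shifting bounds, space complexity**

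## I. Introduction

A predictor of an individual sequence guesses each symbol from the preceding ones, with no statistical model to rely on. Context trees, which let the recent symbols decide how much of the past is consulted, are a standard benchmark for this task [2], [3]. A deterministic predictor can be made to err on every round [4], so it cannot match the error count of the best tree. Dekel, Shalev-Shwartz and Singer [1] therefore compare its mistakes with the hinge-loss of the tree. We work in their model.

Let $\Sigma=\{-1,+1\}$, fix a decay parameter $\alpha>0$, and put
$$\rho=e^{-\alpha},\qquad R=(1-\rho^2)^{-1/2},\qquad \beta=\frac{\ln 2}{2\alpha}.$$
A string $h$ is represented by $f(h)\in\ell_2(\Sigma^\star)$, whose coordinate $s$ equals $\rho^{|s|}$ if $s$ is a suffix of $h$ and zero otherwise. Thus $\|f(h)\|\le R$, and $\|f(h)-f(s)\|\le R\rho^{|s|}$ for every suffix $s$ of $h$. For the input $x_1,\dots,x_T$ write $f_t=f(x_1\cdots x_{t-1})$.

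A *competitor* is a sequence $g_1^\star,\dots,g_T^\star\in\ell_2(\Sigma^\star)$ of margin-based context trees. Its loss, norm and shift are
$$L^\star=\sum_t[1-x_t\langle g_t^\star,f_t\rangle]_+,\qquad U=\max_t\|g^\star_t\|,\qquad S=\sum_{t\ge2}\|g^\star_t-g^\star_{t-1}\|.$$
If a predictor makes $M$ mistakes, we call $M-L^\star$ its *excess*. The main theorem of [1] states that the Shallow Perceptron, which keeps a tree of depth $\beta\log M$, satisfies
$$M\le L^\star+R^2(S+3U)^2+R(S+3U)\sqrt{L^\star}. \tag{1}$$
The standard choice is $\beta=1$, for which the tree has $O(M)$ nodes.

Karampatziakis and Kozen [5] obtained a Winnow version, again with depth logarithmic in $M$. Kim and Walder [6] added approximate matching, with a bound that is a multiple of the competitor's squared hinge-loss. Budget Perceptrons [7], [8] store a number of examples depending only on $U$, but multiply $L^\star$ by a constant larger than one. Randomized predictors can avoid the term $\sqrt{L^\star}$ in expectation [9], also against shifting competitors [10], provided that each symbol is chosen without seeing the prediction.

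We know of no deterministic context tree predictor that improves on the square root in (1). For general linear classification no improvement is possible, as orthonormal inputs show. In sequence prediction, however, the inputs are generated by the labels. A predictor that keeps erring therefore knows, and even chooses, its future inputs. We use this freedom to plan the mistakes so that their feature vectors nearly cancel.

### Main Results

Define
$$\gamma=\max\Big\{0,\frac{\beta-1}{2\beta}\Big\},\qquad \kappa=\frac{2\gamma}{1+2\gamma}.$$
Both exponents are below $1/2$, and both vanish when $\beta\le1$. For fixed $U$ and $S$ our results compare with [1] as follows, where $\tilde O$ hides powers of $\log M$.

| | excess | memory in bits |
|---|---|---|
| Shallow Perceptron | $O(\sqrt M)$ | $\tilde O(M^{\min\{\beta,1\}})$ |
| Thm. 5(a), bound on $U$ known | $\tilde O(M^\kappa)$ | $\tilde O(M^\kappa)$ |
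| Thm. 5(b), no bound known | $\tilde O(M^\kappa)$ | $O(M^{\kappa+\varepsilon})$ |
| Thm. 6 | $\tilde O(M^\gamma)$ | not bounded |
| Thm. 7, lower bounds | $\Omega(M^\gamma+\log M)$ | $\Omega(\log M)$ |

The excess in Thm. 5(a) is linear in $S$, whereas (1) is quadratic. Thm. 5(c) retains (1), up to constants, together with the new rate. The saving in memory comes from recomputation and is expensive in time. The mistake bounds of Thm. 5 can also be attained in polynomial time, with polynomial memory.

Our plans are low-discrepancy simulations of Markov chains, in the tradition of rotor walks [11] and Levin's normal numbers [12]. The difficulty here is that the sequence may abandon the plan at any moment, and each departure changes the chain.

Logarithms are binary, and constants may depend on $\alpha$ and $\varepsilon$. Memory includes all work space, and past symbols are available only if stored. To keep the arithmetic finite we assume that $\rho^2$ is rational.

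## II. Mistake Bounds and Vector Balancing

We start from the argument behind the shifting Perceptron bounds of [1], [7], retaining also the competitor's loss on some correct rounds. A subscript $I$ restricts a quantity to an interval $I$ of rounds.

**Lemma 1** *Let $A\subseteq I$ consist of all mistakes in $I$ and $J$ further rounds. If $\|\sum_{t\in A,\,t\le t'}x_tf_t\|\le B$ for every $t'\in I$, then*
$$M_I-L^\star_I\le (U+S_I)B-J.$$

*Proof:* We have $L_I^\star\ge M_I+J-\sum_{t\in A}\langle g_t^\star,x_tf_t\rangle$. Summation by parts bounds the last sum by $(U+S_I)B$. ∎

The Perceptron takes $J=0$ and achieves $B=R\sqrt M$. One can do better when the vectors are known in advance.

Fix $N\ge4$ and a positive integer $D=O(\log N)$. A *measure* is a vector $\mu\in\mathbb R^{\Sigma^D}$, and $\delta_h$ is the unit measure at $h$. For $|s|\le D$, let $\mu[s]$ be the sum of $\mu$ over the strings with suffix $s$. Define
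$$\langle\mu,\nu\rangle=\sum_{|s|\le D}\rho^{2|s|}\mu[s]\nu[s],$$
so that $\|\mu\|=\|\sum_h\mu(h)f(h)\|$. We also use $\|\mu\|_1=\sum_h|\mu(h)|$.

Suppose that numbers $z_s$ satisfy $|z_s|\le K$, and that $\sum_{|s|=i}|z_s|\le Km$ for every $i\le D$, where $m\ge1$. Since $\rho^2=2^{-1/\beta}$,
$$\sum_{|s|\le D}\rho^{2|s|}z_s^2\le K^2\sum_{i=0}^D2^{-i/\beta}\min\{2^i,m\}\le K^2(D+1)m^{2\gamma}. \tag{2}$$

We use the standard *composition rule* for space. If each of $p$ maps on strings of $N^{O(1)}$ bits is computable in work space $Y\ge\log N$, their composition is computable in work space $O(pY)$. One recomputes each intermediate bit whenever it is needed.

**Lemma 2** *Let $A$ be a rational matrix, described by $N^{O(1)}$ bits, whose columns have Euclidean norm at most one. A sign vector $\sigma$ with $\|A\sigma\|_\infty=O(\log^3N)$ can be computed deterministically in work space $O(\log^5N)$.*

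The next lemma lets us interrupt a balancing process and start a new one at a cost that is additive in the *squared* norm.

**Lemma 3** *Let $w,v_1,\dots,v_n$ be measures whose entries are fractions of $O(\log N)$ bits, with $n\le N^{O(1)}$ and $\|v_j\|_1\le4D$. In work space $(\log N)^{O(1)}$ one can compute signs such that*
$$\Big\|w+\sum_{j\le m}\sigma_jv_j\Big\|^2\le\|w\|^2+(\log N)^{O(1)}m^{2\gamma}\qquad(1\le m\le n).$$
*Such signs can also be found in time $N^{O(1)}$.*

Both lemmas are proved in the appendix.

## III. The Planning Predictor

The predictor works in *phases*. A phase has integer parameters $N\ge4$, $2\le V\le N$ and $E\ge1$, and is never run beyond its $N$-th mistake. Let $D$ and $d$ be the least positive integers with
$$D\rho^D\le1/N,\qquad D\rho^d\le1/V. \tag{3}$$
Then $d\le D=O(\log N)$ and $2^d\le2(VD)^{2\beta}$. We write $\Lambda$ for any quantity bounded by $(V\log N)^{O(1)}$, independently of $E$.

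The phase predicts $+1$ on its first $D$ rounds. On a later round $t$, let $h_t$ be the preceding $D$ symbols. The last $d$ symbols of a string $h$ form its *state*, denoted $\operatorname{end}(h)$.

Each state $s$ carries a *debt* $\omega(s)$, initially zero. It may be *flagged*, and it may be *locked* with a symbol. Initially no state is either. These data define a *table*
$$\pi(s)=\begin{cases}\text{the symbol of the lock}&\text{if $s$ is locked,}\\ -\operatorname{sign}\omega(s)&\text{if $s$ is flagged and not locked,}\\ *&\text{otherwise.}\end{cases}$$
In the last case $s$ is *free*. A mistake made at a free state is a *free mistake*.

The rounds after the first $D$ are divided into *segments*, during each of which the table is constant. A segment starts by fixing a *plan*: a continuation of the sequence in which every non-free state $s$ is followed by $\pi(s)$. It ends with a *settlement*. Fig. 1 gives the rules for one round. Every departure from the plan ends the segment. The phase stops when it sets its $E$-th lock, and is then called *complete*.

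> Let $s=\operatorname{end}(h_t)$.
>
> **if** $s$ is locked:
> - Predict $\pi(s)$.
> - On a mistake, remove the lock and end the segment.
>
> **else**:
> - Let $y$ be the planned symbol if $s$ is free, and $y=\pi(s)$ otherwise. Predict $-y$.
> - If correct, lock $s$ with $x_t$ and end the segment.
> - On a mistake at a flagged state, add $x_t$ to $\omega(s)$ (a *repayment*). If this leaves $|\omega(s)|<1$, remove the flag and end the segment.

Fig. 1. One round of the planning predictor.

A finite plan suffices. Consider a round at a free state. All earlier rounds of its segment at unlocked states were mistakes. Moreover, no earlier run of locked rounds in the segment is longer than $2^d$, since such a run would enter a cycle and stay there until the segment ends. Hence, if $j$ mistakes of the segment precede the round, its position in the segment is at most
$$(2^d+1)(j+1)\le n:=(2^d+1)N. \tag{4}$$

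**Blocks and bundles.** A *block* is a string of length $D$. For a state $q$ and $u\in\Sigma^D$, let $\operatorname{run}(q,u)$ be the block generated from $q$ as follows. Its $i$-th symbol is $u_i$ if the current state is free, and is dictated by $\pi$ otherwise.

For blocks $a,b$, let $h(i)$ be the $D$ symbols preceding the $i$-th symbol $b(i)$ of $b$ in the concatenation $ab$. Set
$$F(a,b)=\sum_{i:\ \operatorname{end}(h(i))\text{ free}}b(i)\,\delta_{h(i)} .$$
Then $\|F(a,b)\|_1\le D$. For uniform $u$,
$$\mathbb E\,F\big(a,\operatorname{run}(\operatorname{end}(a),u)\big)=0, \tag{5}$$
because $u_i$ is independent of $h(i)$.

For each $q$, sort the $2^D$ blocks $\operatorname{run}(q,u)$, with multiplicity, by their final state. Cut each resulting list into sublists whose lengths are distinct powers of two. We call these sublists *bundles*. A bundle $\tau$ is named by its initial state, its final state $\operatorname{end}(\tau)$ and its length, so there are at most $4^d(D+1)$ names.

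Let $\operatorname{bun}(q,u)$ be the bundle containing the entry generated by $u$. Let $\tau(u)$ be the entry of $\tau$ addressed by the first $\log|\tau|$ symbols of $u$. When a bundle appears as an argument of $F$, we average over its entries.

**The plan.** The plan has the form $b_1a_1b_2a_2\cdots b_na_n$. We first choose the *anchors* $a_j$ and bundles $\tau_j$, and afterwards the *bridges* $b_j\in\tau_j$.

Let $\tau_1$ be the first bundle starting at the current state. Given $\tau_j=\tau$, a string $(u,u')\in\Sigma^{2D}$ determines
$$a_j=a=\operatorname{run}(\operatorname{end}(\tau),u),\qquad \tau_{j+1}=\tau'=\operatorname{bun}(\operatorname{end}(a),u').$$
With this choice we associate the measure
$$G_\tau(u,u')=F(\tau,a)+F(a,\tau').$$
Once the anchors and bundles are fixed, let $b_1$ be the first entry of $\tau_1$. For $j\ge2$, a string $u\in\Sigma^D$ determines $b_j=\tau_j(u)$ and the measure
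$$H_j(u)=F(a_{j-1},b_j)+F(b_j,a_j)-F(a_{j-1},\tau_j)-F(\tau_j,a_j).$$

The function $H_j$ has mean zero by definition. Both terms of $G_\tau$ have mean zero by (5). For the first term, all entries of $\tau$ have the same final state. For the second, a uniform entry of $\operatorname{bun}(q,u')$ is distributed as $\operatorname{run}(q,u')$ when $u'$ is uniform.

Let $\Phi$ be any of these functions. Revealing its argument one symbol at a time gives
$$\Phi(u)=\sum_iu_iv_i,\qquad v_i=\mathbb E[\xi_i\Phi(\xi)\mid\xi_1=u_1,\dots,\xi_{i-1}=u_{i-1}], \tag{6}$$
where $\xi$ is uniform. Here $\|v_i\|_1\le4D$, and $v_i$ depends only on earlier symbols. We can therefore choose the arguments of a whole list of such functions, one position at a time. At position $i$, the vectors $v_i$ of all functions in the list are known, and Lemma 3 supplies all their signs $u_i$.

We keep an *account* for each pair of a bundle name and a position $i\le2D$, and one for each bridge position $i\le D$. Each account has a *balance*, initially zero, which serves as $w$ in Lemma 3.

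For each bundle $\tau$, we choose arguments for a list of $n$ copies of $G_\tau$, using the accounts of its name. We then generate the anchors, using the $k$-th of these arguments at the $k$-th occurrence of $\tau$ among $\tau_1,\dots,\tau_n$. Finally, we choose arguments for $H_2,\dots,H_n$, using the bridge accounts.

**Settlement.** Suppose that the last free mistake of the segment lies in the pair $b_ma_m$, and put $m=0$ if there is none. We *deposit* in each account the signed vectors (6) that were used for $a_1,\dots,a_m$ and $b_2,\dots,b_m$, adding them to its balance. They form a prefix of that account's list, of length at most $m$. For $m\ge1$ all deposits sum to
$$\sum_{j=2}^m\big(F(a_{j-1},b_j)+F(b_j,a_j)\big)+F(\tau_1,a_1)+F(a_m,\tau_{m+1}). \tag{7}$$

Let the *remainder* $r$ be the sum of $x_t\delta_{h_t}$ over the free mistakes of the segment, minus the deposits. The sequence agrees with the plan through its last free mistake. Hence $r$ comes only from the first pair, the unplayed part of the $m$-th pair, and the last two terms of (7). It follows that
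$$\|r\|_1\le6D,\qquad r[s]=0\ \text{ for each state $s$ that was not free in the segment.} \tag{8}$$
We add $r[s]$ to every debt $\omega(s)$ and flag every state with $|\omega(s)|\ge12D$. This completes the description.

**Lemma 4** *There is a constant $c\ge1$ with the following property. Let $E$ lie between $(V\log N)^cN^\kappa$ and twice this value. If the phase has so far occupied the interval $I$ and set $J$ locks, then*
$$M_I-L_I^\star\le60R\,(U+S_I)\,E/V-J. \tag{9}$$
*The phase uses $(V\log N)^{O(1)}N^\kappa$ bits, and a complete phase contains a mistake.*

*Proof:* Suppose that $Z$ segments have ended. Each settlement raises $\sum_s|\omega(s)|$ by at most $6D$, and each repayment lowers it by one. So there have been at most $6DZ$ repayments. By (8), the debt of a flagged state changes only through repayments, and at least $12D$ of them are needed to remove its flag. Thus at most $Z/2$ flags have been removed. At most $E$ locks have been set and at most $E$ removed. Hence $Z\le2E+Z/2$, that is, $Z\le4E$.

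Fix a time and, for the analysis only, settle the current segment at that time. There are then at most $5E$ segments, and by (4) their values of $m$ sum to at most $n$. Lemma 3 applies throughout, since all vectors and balances have entries in $2^{-3D}\mathbb Z$ and $\ell_1$ norm at most $4Dn$. Together with Hölder's inequality, it shows that each balance $w$ satisfies
$$\|w\|^2\le\Lambda\sum_{\text{segments with }m\ge1}m^{2\gamma}\le\Lambda E^{1-2\gamma}N^{2\gamma}. \tag{10}$$

Let $A$ consist of all mistakes and all rounds that set a lock. Apart from the first $D$ rounds, $\sum_{t\in A}x_t\delta_{h_t}$ equals the sum of the balances plus a measure $\nu$. This measure collects the remainders, the repayments, and the rounds that set or remove a lock. Therefore
$$\|\nu\|_1\le30DE+24DE+2E\le56DE.$$

Setting and removing a lock contribute opposite symbols at the same state, so $|\nu[s]|\le|\omega(s)|+1$ for every state $s$. A free state has debt below $12D$ in absolute value, so (8) gives $|\omega(s)|\le18D$ at all times. Replacing each $f(h)$ by $f(\operatorname{end}(h))$ and using (3), we obtain
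$$\|\nu\|\le R\,2^d(18D+1)+R\rho^d\|\nu\|_1\le\Lambda+56RE/V .$$

Replacing $f(h_t)$ by $f_t$ costs at most $R\rho^D(N+E)\le R+RE/V$. The first $D$ rounds contribute at most $RD$. There are at most $\Lambda$ accounts, so
$$\Big\|\sum_{t\in A}x_tf_t\Big\|\le\Lambda E^{1/2-\gamma}N^\gamma+57RE/V. \tag{11}$$
Since $\kappa(1/2+\gamma)=\gamma$, a sufficiently large $c$ makes the first term at most $E/V$. The time was arbitrary, so Lemma 1 gives (9). We also take $c$ large enough that $E>2^d$. A complete phase must then remove a lock, which happens only on a mistake.

It remains to count memory. We store the last $D$ symbols, the locks, flags and debts, and the numbers of mistakes and locks. For the current segment we store its table, its initial state, the position (capped at $n$), the value of $m$, and the sum of $x_t$ over the free mistakes at each state. For each finished segment we record its table, its initial state and $m$. All this takes $\Lambda E$ bits.

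Balances and plans are not stored, since they are determined by these records. Reconstructing one segment takes $O(D)$ stages: one for each position in (6), one to generate the anchors, and one to make the deposits. Each stage acts on $N^{O(1)}$ bits and needs work space $\Lambda$. Indeed, the vectors in (6) are averages over $2^{O(D)}$ strings, the signs come from Lemma 3, and generating the anchors needs one counter per bundle. By the composition rule, any planned symbol and any value $r[s]$ can be recomputed in space $\Lambda E$. ∎

## IV. Competing with Shifting Context Trees

In a complete phase, the negative term in (9) pays for every fixed competitor of norm at most $V/(60R)$. The predictor can then discard its memory and begin again. This leads to our main theorem.

**Theorem 5** *Let $\varepsilon>0$. There is a constant $C$ such that, with $\bar M=M+4$ and*
$$\Gamma(u)=\big((2+u)\log\bar M\big)^C\,\bar M^{\kappa},$$
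*there are deterministic predictors with the following guarantees on every binary sequence.*

*(a) Given $U_0\ge1$, the predictor uses at most $\Gamma(U_0)$ bits, and for every competitor with $U\le U_0$,*
$$M\le L^\star+(1+S)\,\Gamma(U_0).$$

*(b) The predictor uses $O(\bar M^{\kappa+\varepsilon})$ bits, and for every competitor,*
$$M\le L^\star+(1+S)^{1+\varepsilon}\,\Gamma(U).$$

*(c) The predictor uses the memory in (b) and a Perceptron tree of depth at most $1+\beta\log\bar M$, and for every competitor,*
$$M\le L^\star+\min\big\{\Gamma(U+S),\ C(U+S)\sqrt M\big\}.$$

*If the memory bounds are waived, these mistake bounds can be achieved in time polynomial in $\bar M$ per round.*

*Proof:* Divide the rounds into *epochs* $N=4,8,16,\dots$, where epoch $N$ ends at its $N$-th mistake. Every epoch that is reached has $N\le\bar M$, so there are at most $\log\bar M$ epochs. Within an epoch we run phases one after another, with $E$ as in Lemma 4. All but the last are complete, and there are at most $N$ of them.

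For (a), take $V=\lceil60RU_0\rceil$. In epochs with $N<V$ predict $+1$, which costs fewer than $2V$ mistakes in total. In the other epochs, (9) bounds the excess of a complete phase by $S_IE$ and that of the last phase by $(1+S_I)E$. Summing proves the mistake bound, and Lemma 4 gives the memory bound.

For (b), let $\eta\le1/2$ be a small positive rational. The $p$-th phase of each epoch uses $V_p=\lceil(p+1)^\eta\rceil$, which lies between $2$ and $N$, and a corresponding value $E_p$. As $V_p=O(N^\eta)$, the memory is $O(N^{\kappa+\varepsilon})$ for small $\eta$. Put
$$\theta_p=E_p/V_p=\Theta\big(p^{(c-1)\eta}(\log N)^cN^\kappa\big).$$
By (9), an epoch with $P$ phases has excess at most
$$O\big((UP+S)\theta_P\big)-\sum_{p<P}V_p\theta_p. \tag{12}$$
For $P\ge2$ the subtracted sum is $\Omega(P^{1+\eta}\theta_P)$. Hence (12) can be positive only if $P=O(1+U^{1/\eta}+S)$. In that case it is at most
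$$(1+S)^{1+c\eta}(2+U)^{O(1)}(\log N)^cN^\kappa.$$
Choose $\eta\le\varepsilon/c$ and sum over the epochs.

For (c), proceed as in (b) until the next phase $P$ would make $\theta_1+\dots+\theta_P>\sqrt N$. Replace that phase by a fresh Perceptron, run to the end of the epoch, on features truncated at depth $k=\lceil\beta\log N\rceil$. It first spends $k$ rounds reading symbols. Each Perceptron update adds at most $R^2$ to the squared norm of its weight vector, and the truncation errors total at most $NR\rho^k\le R\sqrt N$. By Lemma 1, its excess is $O((U+S)\sqrt N)$.

This excess is also $O((U+S)P\theta_P)$. So (12) holds with $U+S$ in place of $U$, which gives the first bound. The phases actually run have total excess at most $60R(U+S)\sqrt N$. Summing over epochs gives the second bound, which is trivial when $M=0$.

Finally, all objects in a phase have size $N^{O(1)}$. Storing them and using the polynomial-time form of Lemma 3 proves the last assertion. ∎

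For fixed $U$ and $S$, each bound implies $M=O(L^\star+1)$. When $\beta\le1$ the excess is therefore polylogarithmic in $L^\star$. The second bound in (c) gives $M\le L^\star+O\big((U+S)^2+(U+S)\sqrt{L^\star}\big)$, which is (1) up to constants.

## V. The Optimal Exponent

For $\beta>1$ the exponent $\kappa$ can be lowered further. We use the extension of Banaszczyk's theorem to trees by Kulkarni, Reis and Rothvoss [14, Thm. 15]. Suppose that the $Y\ge1$ edges of a rooted tree carry vectors of Euclidean norm at most one, and that a symmetric convex body $\mathcal K$ has standard Gaussian measure at least $1-1/(2Y)$. Their theorem gives signs on the edges such that the signed sum along every path from the root lies in $5\mathcal K$.

**Theorem 6** *There is a deterministic predictor satisfying the mistake bound of Thm. 5(b) with $\gamma$ in place of $\kappa$.*

*Proof:* We change only the way an account chooses signs. Its *input* is the sequence of vectors deposited earlier, taken without their signs, followed by its current list. A *rule* signs each vector as a function of the input up to that vector. We fix the rules one account at a time: first the accounts of each bundle name in order of position, and then the bridge accounts in order of position.

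Once the earlier rules are fixed, an account's input is determined by the following data for each of at most $5E$ segments: the table, the initial state, $m$, and the number of deposits for each bundle name. Indeed, an anchor account depends only on the tables, the counts for its own name, and the earlier positions of that name. A bridge account depends only on these data, the anchor rules, and the earlier bridge positions. We allow all values of the data, whether or not they can occur. The prefixes of the resulting inputs form a tree with $Y\le\exp(\Lambda E)$ edges.

Represent a vector $v$ by $(v[s])_{|s|\le D}/(4D(D+1))$, which has Euclidean norm at most one. A centered cube of side $O(\sqrt D)$ in this space has Gaussian measure at least $1/2$. By Gaussian concentration, its closed neighborhood $\mathcal K$ of radius $\sqrt{2\ln(2Y)}$ has measure at least $1-1/(2Y)$. We take the rule supplied by the cited theorem.

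Every balance $w$ now satisfies $w[s]=z_s+z'_s$, where $z_s$ is the truncation of $w[s]$ to $[-\Lambda,\Lambda]$ and $\sum_s(z'_s)^2\le\Lambda E$. Since $\|w\|_1\le4Dn$, applying (2) to $z$ gives
$$\|w\|\le\Lambda(N^\gamma+\sqrt E).$$
This replaces (10), and the first term of (11) becomes $\Lambda(N^\gamma+\sqrt E)$. It is at most $E/V$ when $E\ge(V\log N)^cN^\gamma$ and $c$ is large. Thus (9) holds with $\gamma$ in place of $\kappa$, and the proof of the mistake bound in Thm. 5(b) applies unchanged. ∎

Cover's sequence [4], on which the predictor always errs, gives the matching lower bounds.

**Theorem 7** *Run a deterministic predictor on the sequence that contradicts each of its predictions. Let $X_T$ be its largest excess over prefixes of length at most $T$ and competitors with $S=0$ and $U\le1/R$. Then*
$$X_T=\Omega(T^\gamma+\log T).$$
*If $X_T=O(T^{1-\delta})$ for some $\delta>0$, the predictor uses $\Omega(\delta\log T)$ bits during the first $T$ rounds.*

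*Proof:* Let $w_t=\sum_{i\le t}x_if_i$. These competitors satisfy $|\langle g^\star,f_i\rangle|\le1$, so the excess at time $t$ equals $\langle g^\star,w_t\rangle$. Hence $X_T=\max_{t\le T}\|w_t\|/R$.

Let $n(s)$ count the rounds $t\le T$ immediately preceded by $s$, and let $z(s)$ be the sum of $x_t$ over these rounds. Then $w_T(s)=\rho^{|s|}z(s)$, and for $y\in\Sigma$,
$$\tfrac12\big(n(s)+yz(s)\big)-1\le n(sy)\le\tfrac12\big(n(s)+yz(s)\big). \tag{13}$$
Put $P_i=\sum_{|s|=i}n(s)^2$. The upper bound in (13) gives $P_{i+1}\le\frac12\big(P_i+\sum_{|s|=i}z(s)^2\big)$. Therefore
$$T-k\le P_k\le2^{-k}T^2+\rho^{-2k}\|w_T\|^2.$$
Taking $k=\lceil\log T\rceil+1$ yields $\|w_T\|^2=\Omega(T^{1-1/\beta})$. This proves $X_T=\Omega(T^\gamma)$ for $\beta>1$.

Next let $X=1+RX_T$. The lower bound in (13) gives $n(sy)\ge n(s)/2-X\rho^{-|s|}$. Thus every word $s$ of length $k$ satisfies
$$n(s)\ge2^{-k}T-2X\rho^{-k}.$$
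If $X=O(T^{1-\delta})$, all words of some length $k=\Omega(\delta\log T)$ occur. The predictor's configuration determines the rest of this sequence, so it passes through at least $2^k$ configurations. This is the memory bound.

Finally, either $X>\sqrt T$, or the same estimate produces a run of $k=\Omega(\log T)$ ones. Such a run changes the root coordinate of $w_t$ by $k$, so $X\ge k/2$. In both cases $X_T=\Omega(\log T)$. ∎

## VI. Discussion

For competitors of bounded norm and shift, the optimal excess of deterministic prediction is $M^\gamma$ up to logarithmic factors. The standard decay rate $\beta=1$ is exactly the threshold between polylogarithmic and polynomial excess. For $\beta\le1$, the excess and the memory in Thm. 5(a) are both optimal up to the power of the logarithm.

The construction is not practical. The exponent $C$ is large, and our bound on the time per round of the small-memory implementation is exponential in its memory bound. For $\beta\le1$ and fixed $U_0$ this is quasi-polynomial in $M$. We do not know whether polylogarithmic memory and polynomial time can be achieved together. For $\beta>1$, we also do not know whether the optimal excess can be achieved with $\tilde O(M^\gamma)$ bits.

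## Appendix

*Proof of Lemma 2:* We move a fractional signing by a random walk, as in [15]. The scaling of the steps and the square-root potential are taken from the polarizing walks of [16]. We use two standard facts. First, $n$ uniform signs that are $k$-wise independent can be generated from a seed of $O(k\log 2n)$ bits, within that much space [17]. Second, a rational matrix of $N^{O(1)}$ bits can be inverted exactly in work space $O(\log^2N)$ [18], [19].

Let $A$ have $n$ columns, and let $q=\lceil\log2n\rceil$. We maintain $z\in[-1,1]^n$ with entries in $2^{-q}\mathbb Z$, starting from zero. Put
$$\lambda_j=1-|z_j|,\qquad \Psi=\sum_j\sqrt{\lambda_j},\qquad B=A\operatorname{diag}(\lambda),\qquad Q=(I+B^\top B)^{-1}.$$
Both $Q$ and $BQ$ have operator norm at most one. Also $Q_{jj}\ge1/(Q^{-1})_{jj}\ge1/2$, by the Cauchy–Schwarz inequality.

Let $k=\Theta(\log N)$ be even and at least $16$. Let $\xi$ be a $k$-wise independent sign vector, made symmetric by multiplying it by one more uniform sign. Set $g=Q\xi/k$. For $\|a\|_2\le1$ we have $\mathbb E\langle a,\xi\rangle^k\le k^{k/2}$. Each entry of $g$ or $Bg$ therefore exceeds $1/2$ in absolute value with probability at most $(4/k)^{k/2}\le2^{-k}$. Choose $k$ so that the event $\mathcal G$ that no entry does so has probability at least $1-1/(8n)$.

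By symmetry, $\mathbb E[g_j\mid\mathcal G]=0$. We have $\mathbb Eg_j^2\ge Q_{jj}^2/k^2\ge1/(4k^2)$, and always $g_j^2\le n/k^2$. Hence $\mathbb E[g_j^2\mid\mathcal G]\ge1/(8k^2)$.

On $\mathcal G$, the update $z_j'=z_j+\lambda_jg_j$ stays in $[-1,1]$ and gives $\lambda_j'\le\lambda_j(1-\operatorname{sign}(z_j)g_j)$, where $\operatorname{sign}(0)=1$. Since $\sqrt{1-y}\le1-y/2-y^2/16$ for $|y|\le1/2$,
$$\mathbb E[\Psi'\mid\mathcal G]\le\Big(1-\frac1{128k^2}\Big)\Psi.$$

A nonzero $\Psi$ is at least $2^{-q/2}$. Enumerating the seeds and evaluating $\Psi'$ to $O(\log N)$ bits thus finds a seed in $\mathcal G$ with $\Psi'\le(1-1/(256k^2))\Psi$. Make this update, and round each coordinate away from zero to $2^{-q}\mathbb Z$. Rounding does not increase $\Psi$. The update and the rounding each change every entry of $Az$ by at most $1/2$.

After $O(k^2q)=O(\log^3N)$ iterations, $\Psi=0$. Then $z$ is a sign vector with $\|Az\|_\infty=O(\log^3N)$. One iteration needs work space $O(\log^2N)$, and the composition rule completes the proof. ∎

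*Proof of Lemma 3:* Let $y_j=\langle w,v_j\rangle$. The *class* of $j$ is the least integer $\ell\ge0$ with $|y_j|\le2^\ell$. There are $O(\log N)$ classes. Extend the vector $(v_j[s])_{|s|\le D}$ by one coordinate per class, with entry $y_j2^{-\ell}$ in its own class and zero in the others. The extended vector has $\ell_1$ norm at most $4D(D+1)+1$.

Form a matrix with a group of rows for each dyadic subinterval of $\{1,\dots,n\}$. Column $j$ has a copy of its extended vector in each group whose interval contains $j$, and zeros elsewhere. The columns have $\ell_1$ norm $O(\log^3N)$, and every prefix is a disjoint union of $O(\log N)$ dyadic intervals. After rescaling, Lemma 2 therefore signs any chosen subset of the indices so that all prefix sums of its extended vectors have entries at most $K_0$ in absolute value. Here $K_0=(\log N)^{O(1)}$ is a positive integer independent of the subset.

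Set aside the first $2K_0$ indices of each class, or the whole class if it is smaller. Give them the signs $\sigma_j=-\operatorname{sign}(y_j)$, and sign the remaining indices as above. Let $\Delta=\sum_{j\le m}\sigma_jv_j$.

Class $0$ contributes at most $K_0$ to $\langle w,\Delta\rangle$. Consider a class $\ell\ge1$. If the prefix contains only set-aside members of this class, their contribution is nonpositive. Otherwise it contains all $2K_0$ of them, which contribute at most $-K_02^\ell$, while the other members contribute at most $K_02^\ell$. Hence $\langle w,\Delta\rangle\le K_0$.

Only $O(K_0\log N)$ indices were set aside, so $|\Delta[s]|\le K_1$ for all $s$, where $K_1=O(DK_0\log N)$ and we may take $K_1\ge4D$. Since $\|\Delta\|_1\le4Dm$, inequality (2) gives
$$\|w+\Delta\|^2\le\|w\|^2+2K_0+K_1^2(D+1)m^{2\gamma}.$$
The classes, the set-aside indices and the matrix entries are all computable in polylogarithmic work space.

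For the last assertion, replace Lemma 2 by the algorithm of Beck and Fiala [13]. In polynomial time it signs vectors of $\ell_1$ norm at most one so that their sum has $\ell_\infty$ norm at most two. ∎
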